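# The Convergence Threshold of DeepSPIM for a Given Sparse-View System Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepSPIM is a plug-and-play semi-proximal ADMM for sparse-view computed tomography (CT), with proximal parameter $\alpha$, penalty $\beta\le\alpha/\|R\|^2$ and data weight $\lambda$. Its known convergence conditions involve the system matrix $R$ only through its norm, and they bound $\lambda$. We consider gradient step denoisers whose potential is bounded below and has an $L$-Lipschitz gradient, $L<1$. For each $R$ with a nontrivial kernel and each choice of parameters, we characterize a threshold $L_c$. Below it, all cluster points are stationary, and piecewise affine denoisers give linear convergence without coercivity. Above it, some admissible denoiser produces an attracting cycle on a finite stack of slices. If $\sqrt{\alpha\beta}/\lambda<\|R\|$, an explicit formula in the two singular values enclosing $\sqrt{\alpha\beta}/\lambda$ bounds the threshold from above. The formula is exact, already for one slice, whenever its value lies in $(2/3,1]$. We also obtain convergence for every $\lambda$ when $L<\gamma/\sqrt2$, where $\gamma\in(0,1]$ measures the conditioning of the possibly filtered system. The constant $1/\sqrt2$ is optimal.

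**AMS subject classifications:** 94A08, 68U10, 90C26

**Key words:** Sparse-view reconstruction, plug-and-play, semi-proximal ADMM, spectral gap, convergence threshold.

## 1 Introduction

Sparse-view CT lowers the radiation dose by measuring few projections. The image $u\in\mathbb R^n$ must then be recovered from

$$f=Ru+\text{noise},\tag{1.1}$$

where $R\in\mathbb R^{m\times n}$ has a nontrivial kernel. Wei, Li, Shen and Zeng [20] proposed DeepSPIM for this problem. It uses a learned denoiser as the prior and needs no inner iterations. Their main result [20, Theorem 2.2] asserts convergence when $\alpha\ge\beta\|R\|^2$ and $\lambda\le\frac{1+\sqrt5}2\beta$. Their experiments take $\alpha=\beta\|R\|^2$ and much larger $\lambda$. Two lines of work bear on this discrepancy.

The first concerns the Chambolle–Pock method [3], of which DeepSPIM is an instance. Shumaylov *et al.* [17] treated weakly convex priors, with primal extrapolation, under a condition corresponding to $\lambda<\beta/3$. The closest result is due to Tapia-Riera, Castera and Papadakis [18]. For $r=\lambda/\beta\ge1$, their condition (6) reads, in our setting,

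$$\frac{\beta\|R\|^2}{\alpha}\,r(2r-1)<2-\frac L{1+L}.\tag{1.2}$$

Under (1.2), bounded iterates converge if the objective is semi-algebraic. For $\alpha=\beta\|R\|^2$, it requires $r<1.29$. Both papers allow more general priors and data terms than we do.

The second line changes the algorithm to admit every $\lambda$. Hurault *et al.* [8, 9] used Douglas–Rachford splitting, which solves the data subproblem exactly, and restricted $L$ (to $L<1/2$ in [9]). Parenti *et al.* [14] used inexact proximal steps and a line search. In [18], a relaxation factor of order $1/\lambda$ yields stationarity of cluster points.

These results do not say when DeepSPIM converges for a given scanner. We show that the answer depends on the interior singular values of $R$. For denoisers satisfying Assumption 2.1, we prove the following.

- A scalar inequality on the spectrum implies that all cluster points are stationary. The whole sequence converges if it is bounded and the denoiser is definable, or if the denoiser is piecewise affine.
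- This inequality is sharp for every $R$ when stacks of slices are allowed. For $L\ge2/3$ we solve it in closed form. If also $\lambda^2\|R\|^2>\alpha\beta$, it is sharp for a single slice.
- A spectral gap at zero, or a suitable sinogram filter, removes the bound on $\lambda$ when $L<\gamma/\sqrt2$. Here $\gamma$ is the conditioning constant of Theorem 2.3.

We use the multipliers of Zames and Falb [21], which Lessard *et al.* [12] brought to optimization. Kharitenko and Scherer [10] showed by duality that the associated test for input-output stability is exact after lifting the dimension. Our general converse adapts their idea to systems with many equilibria. Building robust cycles by interpolation and smoothing follows Goujaud *et al.* [6]. Lyapunov functions made of a saddle function and a quadratic form in the velocities go back to Brayton and Moser [2].

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The proofs are in Appendix A.

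## 2 Method

We first recall the model and the iteration, allowing a matrix penalty. We then specify the denoisers and state the theorems.

### 2.1 CT reconstruction model

Throughout, $\ker R\ne\{0\}$ and $\alpha,\beta,\lambda>0$. The model with prior $F$ is

$$\min_u\;E(u):=F(u)+\frac\lambda2\|Ru-f\|^2.\tag{2.1}$$

A *stack of $d$ slices* is the same problem with system matrix $I_d\otimes R$ and a prior on $\mathbb R^{nd}$.

### 2.2 The semi-proximal method

Split $v=Ru$ and penalize this constraint with a symmetric matrix $B\succ0$. We always assume that the proximal matrix $P=\alpha I-R^{\mathrm T}BR$ is positive semidefinite. With a denoiser $D$, the iteration is

$$\begin{aligned}
z^{k+1}&=u^k-\alpha^{-1}R^{\mathrm T}B(Ru^k-v^k+b^k),\qquad u^{k+1}=D(z^{k+1}),\\
v^{k+1}&=(\lambda I+B)^{-1}\big(\lambda f+B(Ru^{k+1}+b^k)\big),\\
b^{k+1}&=b^k+Ru^{k+1}-v^{k+1}.
\end{aligned}\tag{2.2}$$

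DeepSPIM is the case $B=\beta I$. Other choices filter the sinogram without changing (2.1), as in preconditioned primal-dual methods [15]. Put

$$A=(B/\alpha)^{1/2}R,\quad C=B/\lambda,\quad \bar f=(B/\alpha)^{1/2}f,\quad y^k=(B/\alpha)^{1/2}b^k.$$

Then $\|A\|\le1$.

**Lemma 2.1.** *For $k\ge1$,*

$$y^k-y^{k-1}=Au^k-\bar f-Cy^k,\qquad z^{k+1}=u^k-A^{\mathrm T}(2y^k-y^{k-1}).\tag{2.3}$$

*If $\bar f=0$ and $u^k=(1-L)z^k$ with $0<L<1$, the linear map $(z^k,y^{k-1})\mapsto(z^{k+1},y^k)$ has spectral radius less than one.*

See Appendix A.1 for the proof.

### 2.3 Assumptions on the denoiser

**Assumption 2.1.** $D=I-\nabla g$, where $g\in C^1(\mathbb R^n)$ is bounded below and $\nabla g$ is $L$-Lipschitz, $0<L<1$.

This is the assumption of [20] with $C^2$ weakened to $C^1$, so that piecewise affine denoisers are included. The map $D$ is bijective, and the prior of [9, 20] can be written as

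$$F(u)=\alpha\max_z\Big\{g(z)-\tfrac12\|z-u\|^2\Big\}.\tag{2.4}$$

The unique maximizer is $z=D^{-1}(u)$. Hence $\nabla F(u)=\alpha(z-u)=\alpha\nabla g(z)$. Also $F\ge\alpha g$, so $F$ and $E$ are bounded below.

### 2.4 Theoretical results

For $B=\beta I$, let

$$\Sigma=\{(a,\beta/\lambda): a\text{ is an eigenvalue of }A^{\mathrm T}A\}.$$

For any other $B$, let $\Sigma$ consist of $(0,1)$ and the pairs $(\|A^{\mathrm T}w\|^2,w^*Cw)$ with $w\in\mathbb C^m$, $\|w\|=1$. In both cases $\Sigma$ is a compact subset of $[0,1]\times(0,\infty)$ containing a point with $a=0$.

For $(a,\varepsilon)\in[0,1]\times(0,\infty)$ and $\theta\in[0,\pi]$, set $\zeta=1-e^{-\mathrm i\theta}$, $t=|\zeta|^2=2-2\cos\theta$, and

$$\hat z=(1-\zeta)\big((1-a)\zeta+\varepsilon-a\big),\qquad \hat p=-\big((1-a)\zeta^2+\varepsilon\zeta+a\big),$$

$$\Phi=|\hat p|^2-L^2|\hat z|^2,\qquad J=\varepsilon^2-a+(1+\varepsilon)(1-a)t.$$

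For integers $j\ne0$, define

$$U_j=\frac{1-\cos j\theta}{1-\cos\theta},\qquad W_j=\sin j\theta\,\cot\frac\theta2,\qquad \Psi_j=U_j\Phi+2LW_jJ,$$

with $U_j=j^2$ and $W_j=2j$ at $\theta=0$.

**Condition $(\mathrm C_L)$.** There are weights $c_j\ge0$, finitely many of them nonzero, such that $\sum_jc_j\Psi_j>0$ on $\Sigma\times[0,\pi]$.

**Theorem 2.1.** *Let Assumption 2.1 and $(\mathrm C_L)$ hold. For every $f$ and every initial point, the iterates (2.2) have the following properties.*

1. *The values $E(u^k)$ converge, $(v^k,b^k)$ is bounded, and*
$$\sum_k\big(\|u^{k+1}-u^k\|^2+\|Ru^k-v^k\|^2+\|\nabla E(u^k)\|^2\big)<\infty.$$
*In particular, all cluster points of $(u^k)$ are stationary, and $(u^k)$ is bounded if $E$ is coercive.*
2. *If $(u^k)$ is bounded and $g$ is definable in an o-minimal structure, then $(u^k,v^k,b^k)$ converges.*
3. *If $D$ is piecewise affine with finitely many polyhedral pieces, then $(u^k,v^k,b^k)$ converges R-linearly. No boundedness or coercivity assumption is needed.*

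The proof is in Appendix A.3.

The function $\Psi_j/L$ is nonincreasing in $L$, and $(\mathrm C_L)$ is an open condition. Hence there is a number $L_c\in[0,1]$ such that, for $L\in(0,1)$, condition $(\mathrm C_L)$ holds exactly when $L<L_c$. Our main theorem shows that $L_c$ is the convergence threshold and evaluates it.

We say that the iteration *can cycle at level $L$* if, for $f=0$ and some coercive $g\in C^\infty$ satisfying Assumption 2.1, it has a locally attracting periodic orbit on which $u^k$ is not constant. It then fails to converge from an open set of initial points.

**Theorem 2.2.** *Let $B=\beta I$, $r=\lambda/\beta$ and $\sigma_*=\sqrt{\alpha\beta}/\lambda$.*

1. *If $L<L_c$, Theorem 2.1 applies to every stack of slices. If $L_c<L<1$, DeepSPIM can cycle at level $L$ on some finite stack.*
2. *Suppose $\sigma_*<\|R\|$. Let $\sigma_-\le\sigma_*<\sigma_+$ be consecutive singular values of $R$, zero included, and put*
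$$\delta=\Big(1-\frac{\sigma_-^2}{\sigma_*^2}\Big)\Big(\frac{\sigma_+^2}{\sigma_*^2}-1\Big),\qquad L_*=\sqrt{\frac{1+\delta}{(r-1)^2+\delta}}.\tag{2.5}$$
*If $L_*<L<1$, DeepSPIM can cycle at level $L$ on a single slice. If $L_*>2/3$, then*
$$L_c=\min\{1,L_*\}.$$
3. *Suppose $\sigma_*\ge\|R\|$ and $2/3\le L<1$. Then $L<L_c$ if and only if*
$$a^2-L^2(\varepsilon-a)^2+4L(\varepsilon^2-a)>0\quad\text{for all }(a,\varepsilon)\in\Sigma.$$

The proof is in Appendix A.5. It also shows that $L_c=1$ for $\lambda\le2\beta$, so the parameter range of [20] is covered for every $L<1$. When $R$ has a spectral gap at zero, $\delta$ grows like $\lambda^2$, and $L_*$ stays away from zero as $\lambda\to\infty$. The next theorem gives the corresponding guarantee, for general $B$ and also for small $L$.

**Theorem 2.3.** *Let $0<\gamma\le1$, and assume one of the following:*

- *$B=\beta I$, and $\beta\sigma^2\ge\gamma\alpha$ for every nonzero singular value $\sigma$ of $R$;*
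- *$\lambda^{-1}I+\alpha^{-1}RR^{\mathrm T}\succeq\gamma B^{-1}$.*

*Then $(\mathrm C_L)$ holds, with no further restriction on $\lambda$, if $L<\gamma/\sqrt2$. For $\gamma>4/5$, it holds whenever $L^2<\gamma/(1+\gamma)$. The latter bound cannot be increased. In particular, the constant $1/\sqrt2$ is optimal.*

The proof is in Appendix A.6. The first case concerns the unmodified method. In the second, $B$ need not commute with $RR^{\mathrm T}$. Any preconditioner satisfying

$$\gamma B^{-1}\preceq\lambda^{-1}I+\alpha^{-1}RR^{\mathrm T}\preceq B^{-1}$$

is admissible, however ill-conditioned $R$ is.

## 3 Examples

### 3.1 Equal norms and different thresholds

Take $\alpha=\beta=1$ and $r>1$. If $R$ has orthonormal rows, then $\delta=r^2-1$, and

$$L_c=\min\Big\{1,\sqrt{\tfrac r{2(r-1)}}\Big\}>\frac1{\sqrt2}.$$

If the singular values are instead $0$, $1/r$ and $1$, then $\delta=0$ and $L_c\le1/(r-1)$.

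At $r=60$, the first threshold exceeds $0.713$ and the second is below $0.017$. No criterion based on $\|R\|$ can distinguish these matrices. Condition (1.2) covers neither of them, for any $L$.

### 3.2 The parameter settings of DeepSPIM

The experiments in [20] use $L=0.99$ and $\alpha=\beta\|R\|^2$. For $r\ge2$ we then have $\delta\le r^2-1$, so $L_*^2\le r/(2r-2)$. Thus DeepSPIM can cycle at level $0.99$, for every sparse-view matrix, as soon as $r\ge2.05$.

The convergence observed for larger $r$ therefore cannot be deduced from Assumption 2.1 alone. Theorem 2.3 shows how to obtain a guarantee by filtering and lowering $L$.

### 3.3 Small Lipschitz constants

The equality in Theorem 2.2(2) needs some lower bound on $L_*$. Take $\alpha=\beta=1$ and singular values $0$, $\sqrt{0.99}/r$ and $1$. As $r\to\infty$, we have $L_*\to1/\sqrt{101}>0.099$.

At the middle singular value and $\theta=0$,

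$$\Psi_j\le j^2(\Phi+4LJ)=j^2r^{-2}\big(0.04L-L^2+o(1)\big).$$

Hence $\limsup_{r\to\infty}L_c\le0.04$.

### 3.4 Boundedness and minimality

Theorem 2.2 of [20] also asserts that the iterates are bounded and that the limit is a minimizer. Neither follows from its assumptions.

Let $R=(1,0)$ and $f=0$. For $g(z)=L\log(1+e^{-z_2})$, the second coordinate of $u^k$ increases to infinity. For $g(z)=L\cos z_2$, the iteration started at zero stays at a saddle point of $E$. This is why Theorem 2.1 concerns stationary points and treats boundedness separately.

## 4 Conclusion

For a fixed sparse-view matrix, condition $(\mathrm C_L)$ separates convergence to stationarity from attracting cycles on stacks of slices. When $\sigma_*<\|R\|$ and $L\ge2/3$, the boundary is given by (2.5), even for one slice. A spectral gap or a suitable filter permits every data weight if $L<\gamma/\sqrt2$.

We have not decided the case $L=L_c$, and we have no general closed formula for thresholds below $2/3$. The value of $\gamma$ attainable by practical CT filters also remains to be studied.

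## Appendix A

Write $\ell=1-L^2$. Expanding the definitions gives

$$\hat z-\hat p=\zeta+\varepsilon,\qquad \operatorname{Im}(\overline{\hat p}\,\hat z)=J\sin\theta,\qquad tW_j=2\sin\theta\sin j\theta,\tag{A.1}$$

$$|\hat p|^2=tJ+a\big(a+t(\varepsilon+2a-1)\big),\qquad |\hat z|^2=J+a\big(a+1-2\varepsilon-2t(1-a)\big).$$

If $c_1+c_{-1}>0$, then $U:=\sum c_jU_j>0$. The last two identities give $\sum c_j\Psi_j=U\Pi$, where

$$\begin{aligned}
H&=t-L^2+\frac{2L}{U}\sum c_jW_j,\\
\Pi&=HJ+a\big[\ell a-L^2(1-2\varepsilon)+t\big(1+\varepsilon-2\ell(1-a)\big)\big].
\end{aligned}\tag{A.2}$$

At $a=0$ we have $J>0$, so $\Pi>0$ is equivalent there to $H>0$. By compactness, we may always assume $c_1>0$ in $(\mathrm C_L)$.

### A.1 Proof of Lemma 2.1

The last two updates in (2.2) give $\lambda(v^k-f)=Bb^k$ and $Ru^k-v^k=b^k-b^{k-1}$ for $k\ge1$. These imply (2.3).

Suppose the linear map has an eigenvalue $\nu$ with $|\nu|\ge1$. Write the corresponding solution as $u^k=\nu^ku$, $y^{k-1}=\nu^ky$, and put $\chi=1-1/\nu$. Then $\operatorname{Re}\chi\ge0$, and

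$$\Big(\frac L{1-L}+\chi\Big)u+(1+\chi)A^{\mathrm T}y=0,\qquad(\chi I+C)y-(1-\chi)Au=0.$$

Multiply by $u^*$ and $y^*$, add, and take real parts:

$$\frac L{1-L}\|u\|^2+y^*Cy+\operatorname{Re}\chi\,\big(\|u\|^2+\|y\|^2+2\operatorname{Re}y^*Au\big)=0.$$

Since $\|A\|\le1$, this forces $u=0$ and $y=0$, a contradiction. $\square$

### A.2 Interpolation

A *formal trajectory* is a sequence $(z^k,p^k,g^k,y^k)$ satisfying (2.3) with $u^k=z^k-p^k$. The numbers $g^k$ are arbitrary. A triple $(z^k,p^k,g^k)$ is *true* if $p^k=\nabla g(z^k)$ and $g^k=g(z^k)$. Define

$$G(l,k)=L^2\|z^k-z^l\|^2-\|p^k-p^l\|^2-4L(g^k-g^l)+2L\langle p^l+p^k,z^k-z^l\rangle.$$

Any two true triples of a function with $L$-Lipschitz gradient satisfy $G\ge0$ [19, Theorem 3.10]. Set

$$X^k=Lz^k-p^k,\qquad Y^k=Lz^k+p^k,\qquad\psi^k=2Lg^k-\|p^k\|^2+\tfrac12\|X^k\|^2,$$

$$q_{X,\psi}(z)=\frac1{2L}\Big(\|Lz-X\|^2+\psi-\tfrac12\|X\|^2\Big).$$

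The quadratic $q_{X^k,\psi^k}$ has value $g^k$ and gradient $p^k$ at $z^k$. Direct expansion gives

$$G(l,k)=2\big(\psi^l-\psi^k-\langle Y^k,X^l-X^k\rangle\big),\tag{A.3}$$

$$2L\big(q_{X,\psi}(z^k)-g^k\big)=\psi-\psi^k-\langle Y^k,X-X^k\rangle+\tfrac12\|X-X^k\|^2.\tag{A.4}$$

Consequently, $q_{X,\psi}\ge g$ everywhere if $(X,\psi)$ is a convex combination of pairs coming from true triples.

**Lemma A.1.** *Let $f=0$. Suppose a periodic formal trajectory has nonconstant $z^k$, and $G(l,k)>0$ whenever the two triples differ. Then the iteration can cycle at level $L$.*

*Proof.* Define $g(z)=\min q_{X,\psi}(z)$, where $(X,\psi)$ ranges over the convex hull of the pairs $(X^k,\psi^k)$. This function is coercive.

The function $g-\frac L2\|\cdot\|^2$ is a minimum of affine functions, hence concave. The function $g+\frac L2\|\cdot\|^2$ is convex, because

$$2Lq_{X,\psi}(z)+L^2\|z\|^2=\tfrac12\|2Lz-X\|^2+\psi$$

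is jointly convex. Therefore $\nabla g$ exists and is $L$-Lipschitz.

At $z=z^k$, the derivative of $2Lq$ from $(X^k,\psi^k)$ toward another pair $(X^l,\psi^l)$ is $G(l,k)/2>0$. These derivatives stay positive for $z$ near $z^k$. By convexity in $(X,\psi)$, we get $g=q_{X^k,\psi^k}$ there.

Convolve $g$ with an even mollifier of small support. This preserves coercivity, the Lipschitz bound, and the affine gradient near each $z^k$. The trajectory is thus an orbit of the iteration, along which $D$ has derivative $(1-L)I$. It is attracting by Lemma 2.1. Since $D$ is injective, $u^k$ is nonconstant. $\square$

### A.3 Proof of Theorem 2.1

At $a=0$ and $\theta=0$, we have $\Psi_j=\varepsilon^2(4Lj-L^2j^2)$. Hence $\sum jc_j>0$, and we normalize so that $4L\sum jc_j=1$. Assume $c_1>0$ and $c_j=0$ for $|j|>N$.

**Step 1. A quadratic form in the increments.** On a formal trajectory, put

$$x_k=u^k-u^{k-1},\qquad w_k=y^k-y^{k-1},\qquad h_k=-p^k-A^{\mathrm T}y^k,$$

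$$\mathcal L^k=g^k-\tfrac12\|p^k\|^2+\langle y^k,Au^k-\bar f\rangle-\tfrac12\langle y^k,Cy^k\rangle.$$

For $k\ge2$, (2.3) gives

$$(I+C)w_k=w_{k-1}+Ax_k,\qquad h_k=x_k-A^{\mathrm T}(w_k-w_{k-1}),\tag{A.5}$$

$$p^k-p^{k-1}=h_{k-1}-h_k-A^{\mathrm T}w_k,\qquad z^k-z^{k-1}=h_{k-1}-A^{\mathrm T}w_{k-1}.$$

The trapezoidal rule is exact for the quadratic terms of $\mathcal L^k$. Therefore

$$G(l,k)=4L(\mathcal L^l-\mathcal L^k)-\Delta(l,k),\tag{A.6}$$

where

$$\begin{aligned}
\Delta(l,k)={}&\|p^k-p^l\|^2-L^2\|z^k-z^l\|^2\\
&+2L\langle h_l+h_k,u^k-u^l\rangle-2L\langle w_l+w_k,y^k-y^l\rangle.
\end{aligned}$$

Let $S_k$ collect the pairs $(h_l,w_l)$ for $k-N\le l<k+N$. By (A.5), $S_k$ is the state of a linear system with input $x_{k+N}$. The nonzero eigenvalues of this system are those of $(I+C)^{-1}$, so they lie in $(0,1)$. Moreover, $\Delta_k:=\sum_jc_j\Delta(k-j,k)$ is a quadratic form in the state and input.

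We claim that its Hermitian extension is positive on every nonzero solution $(h_k,w_k)=e^{\mathrm ik\theta}(h,w)$ of (A.5). By conjugation, it suffices to take $\theta\in[0,\pi]$. Such a solution has input amplitude $h+\zeta A^{\mathrm T}w$ and satisfies

$$Ah=\zeta(I-AA^{\mathrm T})w+Cw.\tag{A.7}$$

A difference between times $k$ and $k-j$ equals the one-step difference at time $k$ multiplied by $\varsigma_j=(1-e^{-\mathrm ij\theta})/\zeta$, with $\varsigma_j=j$ at $\theta=0$. We have

$$|\varsigma_j|^2=U_j,\qquad(1+e^{\mathrm ij\theta})\varsigma_j=W_j+\mathrm i\sin j\theta,\qquad(1+e^{\mathrm ij\theta})\varsigma_j\zeta=2\mathrm i\sin j\theta.$$

Also, (A.7) gives $\operatorname{Im}w^*Ah=(\|w\|^2-\|A^{\mathrm T}w\|^2)\sin\theta$. It follows that

$$\begin{aligned}
\Delta(k-j,k)={}&U_j\big(\|\zeta h+A^{\mathrm T}w\|^2-L^2\|h-A^{\mathrm T}w\|^2\big)\\
&+2LW_j\big(\|h\|^2-\|w\|^2+t\|w\|^2-t\|A^{\mathrm T}w\|^2\big).
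\end{aligned}$$

If $w=0$, then $\Delta_k=UH\|h\|^2>0$. Otherwise normalize $\|w\|=1$, and put $a=\|A^{\mathrm T}w\|^2$ and $\varepsilon=w^*Cw$. By (A.7), $w^*Ah=(1-a)\zeta+\varepsilon\ne0$. Thus $a>0$, and

$$h=\frac{(1-a)\zeta+\varepsilon}{a}A^{\mathrm T}w+h_\perp,\qquad h_\perp\perp A^{\mathrm T}w.$$

Substitution yields

$$\Delta_k=U\big(\Pi(a,\varepsilon,\theta)/a+H\|h_\perp\|^2\big).$$

This is positive when $(a,\varepsilon)\in\Sigma$, which proves the claim for nonscalar $B$. For $B=\beta I$, both (A.7) and $\Delta_k$ split over the singular subspaces of $A$, and we apply the same computation to each subspace.

**Step 2. A Lyapunov function.** We use the strict Kalman–Yakubovich–Popov lemma [16, Theorem 2]. It concerns a real linear system with state $S$, input $x$, next state $S^+$, and no eigenvalue on the unit circle. If a quadratic form $\Delta(S,x)$ is positive on all nonzero harmonic solutions, then $\Delta(S,x)+Q(S)-Q(S^+)$ is positive definite for some real quadratic form $Q$.

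Take this $Q$ and, for $k>N$, define

$$V_k=4L\sum_{j>0}c_j\sum_{l=k-j}^{k-1}\mathcal L^l-4L\sum_{j<0}c_j\sum_{l=k}^{k-j-1}\mathcal L^l+Q(S_k).$$

The coefficients of the terms $\mathcal L^l$ sum to one. By (A.6), there is $\kappa>0$ such that every formal trajectory satisfies

$$V_k-V_{k+1}\ge\sum_jc_jG(k-j,k)+\kappa\|S_k\|^2.\tag{A.8}$$

**Step 3. A lower bound.** We show that $V_k\ge\inf E/\alpha$ on a true trajectory. Since $Q$ may be indefinite, we construct a convergent formal continuation. This device is related to Popov's minimal stability, discussed in [5].

Fix $k$ and keep the trajectory up to time $k_0=k+N-1$. This leaves $V_k$ unchanged. For $l>k_0$, start a random walk at $l$ that takes the step $-j$ with probability proportional to $c_j$. Its drift is negative, so it almost surely reaches an index at most $k_0$. Let $\tau$ be the first such index reached, and set

$$(X^l,\psi^l)=\mathbb E(X^\tau,\psi^\tau).$$

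These pairs lie in the convex hull of finitely many true pairs, and

$$\sum_jc_j\big((X^{l-j},\psi^{l-j})-(X^l,\psi^l)\big)=0,\qquad l>k_0.\tag{A.9}$$

Continue (2.3) with $p^l=Lz^l-X^l$ and $g^l=q_{X^l,\psi^l}(z^l)$.

For $k\le l\le k_0$, the triple at time $l$ is true. Since (A.3) is affine in the pair at its first argument, $G(l-j,l)\ge0$. For $l>k_0$, equations (A.3) and (A.9) give $\sum_jc_jG(l-j,l)=0$. Hence $V_l$ is nonincreasing along the continuation.

Since $c_1>0$, the only characteristic root of (A.9) on the unit circle is $1$. Its bounded solution therefore converges, say to $(\bar X,\bar\psi)$. As $u^l=(1-L)z^l+X^l$, Lemma 2.1 shows that the continuation converges. In particular, $S_l\to0$.

Let $\bar z,\bar u$ be the limits and $\bar q=q_{\bar X,\bar\psi}$. Then

$$\lim_lV_l=\lim_l\mathcal L^l=\bar q(\bar z)-\tfrac12\|\bar z-\bar u\|^2+\frac\lambda{2\alpha}\|R\bar u-f\|^2.$$

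Since $\nabla\bar q(\bar z)=\bar z-\bar u$, the point $\bar z$ maximizes the concave function $\bar q-\frac12\|\cdot-\bar u\|^2$. Moreover, $\bar q\ge g$ by (A.4). Formula (2.4) now gives $V_k\ge E(\bar u)/\alpha\ge\inf E/\alpha$.

**Step 4. Convergence.** Return to the true trajectory. By (A.8) and Step 3, $V_k$ decreases to a finite limit $V_\infty$, and $\sum\|S_k\|^2<\infty$. From (2.3) and (2.4),

$$E(u^k)/\alpha=\mathcal L^k+\tfrac12\langle w_k,C^{-1}w_k\rangle,\qquad\nabla E(u^k)/\alpha=A^{\mathrm T}C^{-1}w_k-h_k.$$

Applying (A.6) in both orders gives $|\mathcal L^l-\mathcal L^k|=O(\|S_k\|^2)$ for $k-N\le l<k+N$. Thus

$$V_k=E(u^k)/\alpha+O(\|S_k\|^2),\qquad\|\nabla E(u^k)\|+\|x_k\|+\|w_k\|=O(\|S_k\|).\tag{A.10}$$

Hence $E(u^k)$ converges and the series in part 1 is finite. Since $F$ is bounded below, $Ru^k$ is bounded. So are $v^k$ and $b^k=\lambda B^{-1}(v^k-f)$. This proves part 1.

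For part 2, we follow the perturbed descent argument of [4]. Write $V_k=\tilde E(u^k,\rho_k)$, where $\tilde E(u,\rho)=E(u)/\alpha+\rho|\rho|$ and $\rho_k=O(\|S_k\|)$. The function $\tilde E$ is $C^1$ and definable. It equals $V_\infty$ on the compact cluster set of $(u^k,\rho_k)$.

If $V_k$ reaches $V_\infty$, then $S_k=0$ from that time on. Otherwise, the uniform Kurdyka–Łojasiewicz inequality ([11] and [1, Lemma 6]) provides an increasing concave function $\varphi\ge0$ such that, for large $k$,

$$\varphi'(V_k-V_\infty)\,\|\nabla\tilde E(u^k,\rho_k)\|\ge1.$$

By concavity, (A.8) and (A.10), the difference $\varphi(V_k-V_\infty)-\varphi(V_{k+1}-V_\infty)$ is at least a fixed positive multiple of $\|S_k\|$. Therefore $\sum\|S_k\|<\infty$, and the iterates converge.

For part 3, we use an error bound as in [13]. The map $\nabla E$ is affine on each of finitely many polyhedra covering $\mathbb R^n$. Consider one that contains infinitely many iterates. Its image under $\nabla E$ is closed, so it contains stationary points. These form a polyhedron on which $E$ has a constant value $E_*$.

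Hoffman's theorem [7] bounds the distance to the solution set of a consistent linear system of equations and inequalities by a constant times the residual. On the piece considered, it gives $|E(u)-E_*|=O(\|\nabla E(u)\|^2)$. Hence $E_*=\alpha V_\infty$. By (A.8) and (A.10), for large $k$,

$$V_k-V_\infty=O(\|S_k\|^2)=O(V_k-V_{k+1}).$$

Thus $V_k-V_\infty$ and $\|S_k\|$ decay geometrically. $\square$

### A.4 Choice of the weights

Write $H=\eta+ts$, where $\eta$ is the value of $H$ at $\theta=0$ and $s=s(t)$. By (A.2), $\Pi=\Pi_0+t\Theta$, where

$$\begin{aligned}
\Pi_0&=\eta(\varepsilon^2-a)+a\big(\ell a-L^2(1-2\varepsilon)\big),\\
\Theta&=s(\varepsilon^2-a)+H(1+\varepsilon)(1-a)+a\big(1+\varepsilon-2\ell(1-a)\big).
\end{aligned}\tag{A.11}$$

The next lemma shows that, for $L\ge2/3$, only the zero frequency matters.

**Lemma A.2.** *Let $2/3\le L<1$ and $0<\eta\le4L-L^2$. If $\Pi_0>0$ on $\Sigma$, then $(\mathrm C_L)$ holds.*

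*Proof.* Put $K=\eta+L^2$. We use

$$U_{\pm1}=1,\quad W_{\pm1}=\pm\frac{4-t}2,\quad U_2=4-t,\quad W_2=\frac{(2-t)(4-t)}2.$$

If $K\ge2L$, choose

$$c_{\pm1}=1\pm\frac K{4L},\qquad\text{so that}\qquad H=\eta+\Big(1-\frac K4\Big)t.\tag{A.12}$$

If $K<2L$, choose $c_2=1$ and $c_{-1}=x$, where $x\in(0,2)$ solves $K=4L(2-x)/(4+x)$. Then $H=\eta+ts$ with

$$s=1-L+L\cdot\frac{2(1+x)}{4+x}\cdot\frac x{4+x-t}.$$

In both cases $0\le s\le1$, and $s\le1-L/2\le2/3$ for $t\le2$. It suffices to prove $\Theta\ge0$.

If $H\ge2\ell a$, then $\Theta\ge s\varepsilon^2+a(1-s+\varepsilon)\ge0$. Assume therefore that $H<2\ell a\le10/9$. Then $s\le2/3$, since otherwise $t>2$ and $H>4/3$.

Suppose first that $a\le\varepsilon^2$. If $\varepsilon<1/9$, then $\Pi_0>0$ implies

$$\eta\varepsilon^2>a\Big(\frac49\cdot\frac79-\frac1{81}\Big)=\frac a3.$$

This gives $H\ge\eta>27a$, contrary to $H<2\ell a$. Hence $\varepsilon\ge1/9$, and all three terms of $\Theta$ are nonnegative.

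Suppose next that $a>\varepsilon^2$. Then $\Pi_0>0$ implies $\ell a>L^2(1-2\varepsilon)$. Since $L^2/\ell\ge4/5$, we get $5a+8\varepsilon\ge4$. Therefore

$$\begin{aligned}
9\Theta&\ge6\varepsilon^2+a(10a+9\varepsilon-7)\\
&\ge6\varepsilon^2+a\Big(10a+9\varepsilon-\frac74(5a+8\varepsilon)\Big)=\frac54(a-2\varepsilon)^2+\varepsilon^2>0.\qquad\square
\end{aligned}$$

### A.5 Proof of Theorem 2.2

Here $\varepsilon=1/r$. Let $\xi$ be a real unit eigenvector of $A^{\mathrm T}A$ with eigenvalue $a$. For $f=0$, equations (2.3) have the complex solution

$$z^k=\hat z\,e^{\mathrm ik\theta}\xi,\qquad p^k=\hat p\,e^{\mathrm ik\theta}\xi,\qquad y^k=e^{\mathrm ik\theta}A\xi.\tag{A.13}$$

**Part 1.** Stacking does not change $\Sigma$, which proves the first assertion.

Now let $L_c<L_1<L$. At level $L_1$, the convex cone generated by the $\Psi_j$ contains no strictly positive function on $\Sigma\times[0,\pi]$. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ against which all these functions have nonpositive integral.

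By (A.1), $|\hat p|^2+|\hat z|^2$ is bounded away from zero. Comparing $\Psi_j/L$ at the two levels, we obtain $\kappa>0$ such that, at level $L$,

$$\int\Psi_j\,d\mu\le-\kappa\int U_j\,d\mu\qquad(j\ne0).$$

We claim that there are $N\ge2$ and a finitely supported positive measure $\mu'$, whose frequencies are positive multiples of $2\pi/N$, such that

$$\int\Psi_j\,d\mu'<0\qquad(0<|j|\le N/2).\tag{A.14}$$

If $\int U_j\,d\mu=0$ for some $j>0$, take the least such $j$ as $N$ and put $\mu'=\mu$.

Otherwise, all integrals $\int\Psi_j\,d\mu$ are negative. Add to $\mu$ a small atom at $a=0$, $\theta=0$, where $\Psi_j=\varepsilon^2(4Lj-L^2j^2)$. For some $\kappa_1>0$, the new measure satisfies $\int\Psi_j\,d\mu\le-\kappa_1j^2$ for every $j\ne0$. We have

$$0\le U_j\le\min\{j^2,\pi^2/\theta^2\},\qquad|W_j|\le2|j|.\tag{A.15}$$

Dividing by $j^2$ and letting $j\to\infty$ therefore gives $\int_{\{\theta=0\}}\Phi\,d\mu\le-\kappa_1$.

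For even $N$, obtain $\mu'$ by rounding each frequency up to a positive multiple of $2\pi/N$. By (A.15) and dominated convergence, the mass originally at $\theta>0$ contributes $o(j^2)$ to $\int\Psi_j\,d\mu'$, uniformly in $N$. The mass at zero moves to $2\pi/N$, where $U_j\ge4j^2/\pi^2$ for $|j|\le N/2$. For large $N$, it contributes at most $-2\kappa_1j^2/\pi^2+O(|j|)$.

Thus (A.14) holds for $j_0\le|j|\le N/2$, with $j_0$ independent of $N$. For the finitely many remaining $j$, it holds for large $N$ by continuity. This proves the claim.

Regard the real and imaginary parts of (A.13) as two slices, and set $g^k=0$. By (A.1), this formal trajectory has $G(k-j,k)=-t\Psi_j$. Use a separate pair of slices for each atom of $\mu'$, with squared amplitude equal to its mass divided by $t$. The resulting trajectory is $N$-periodic, and

$$G(k-j,k)=-\int\Psi_j\,d\mu'>0\qquad(0<|j|\le N/2).$$

Its points $z^k$ are distinct within a period, since $G(l,k)+G(k,l)\le2L^2\|z^k-z^l\|^2$. Lemma A.1 applies.

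**Part 2.** Put $a_\pm=\beta\sigma_\pm^2/\alpha$, so that $a_-\le\varepsilon^2<a_+\le1$. Choose

$$\eta=\ell(a_-+a_+)-L^2(1-2\varepsilon).$$

Comparing the coefficients of $a^2$ and $a$, and the values at $a=\varepsilon^2$, gives

$$\Pi_0=\ell(a-a_-)(a-a_+)+\varepsilon^4M,\qquad M=1+\delta-L^2\big((r-1)^2+\delta\big).\tag{A.16}$$

Suppose $2/3\le L<\min\{1,L_*\}$. Then $M>0$. No eigenvalue lies in $(a_-,a_+)$, so $\Pi_0>0$ on $\Sigma$. Taking $a=0$ shows that $\eta>0$. Also $\eta+L^2\le2\ell+2L^2=2\le4L$. Lemma A.2 gives $(\mathrm C_L)$.

Suppose instead that $L_*<L<1$, so that $M<0$. Use subscripts $\pm$ for evaluation at $a_\pm$. For small $\theta>0$, the numbers $\mu_-=-J_+$ and $\mu_+=J_-$ are positive, and $\mu_-J_-+\mu_+J_+=0$. At $\theta=0$ we have $\Phi=\Pi_0-(\eta+L^2)J$. Hence (A.16) gives

$$\mu_-\Phi_-+\mu_+\Phi_+\longrightarrow(a_+-a_-)\varepsilon^4M<0\qquad(\theta\to0).$$

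Fix $\theta=2\pi/N$ with $N$ large. Form the vectors $\mathbf z=(\sqrt{\mu_\pm}\,\hat z_\pm)$ and $\mathbf p=(\sqrt{\mu_\pm}\,\hat p_\pm)$ in $\mathbb C^2$. Then $\|\mathbf p\|<L\|\mathbf z\|$, and $\mathbf p^*\mathbf z$ is real by (A.1).

There is therefore a Hermitian matrix $T$ with $T\mathbf z=\mathbf p$ and $\|T\|<L$: take a multiple of a Householder reflection or of the identity. Multiplying the second coordinate of both vectors by a suitable complex number of modulus one makes $T$ real.

Superpose the two solutions (A.13) with these amplitudes and take real parts. In the plane spanned by the two eigenvectors, this gives a nonconstant periodic trajectory with $p^k=Tz^k$. Set $g^k=\frac12\langle z^k,Tz^k\rangle$. Then

$$G(l,k)=L^2\|z^k-z^l\|^2-\|T(z^k-z^l)\|^2>0\qquad\text{if }z^k\ne z^l.$$

Lemma A.1 gives a cycle on one slice. By Theorem 2.1, $L_c\le L_*$, which completes part 2.

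**Part 3.** The stated expression is $\Pi_0$ with $\eta=4L-L^2$. Its positivity is sufficient by Lemma A.2.

Conversely, any weights give

$$\eta=4L\,\frac{\sum jc_j}{\sum j^2c_j}-L^2\le4L-L^2.$$

Since $a\le\varepsilon^2$ on $\Sigma$, the function $\Pi_0$ is nondecreasing in $\eta$. This proves necessity.

Finally, if $\lambda\le2\beta$, then $\varepsilon\ge1/2$. By (A.11), $\Pi_0>0$ on the finite set $\Sigma$ for small $\eta>0$. Lemma A.2 gives $L_c=1$. $\square$

### A.6 Proof of Theorem 2.3

Either hypothesis gives $a+\varepsilon\ge\gamma$ at every point of $\Sigma$ with $a>0$. At $a=0$, only $H>0$ is needed.

Suppose $L<\gamma/\sqrt2$. Decreasing $\gamma$, we may assume $\gamma=\sqrt2L<1$. Put

$$\eta=\tfrac14\gamma^2(1-\gamma^2),\qquad\omega=\gamma(1-\gamma^2),$$

and use the weights (A.12). They are nonnegative, and $\ell\le s\le1$, because $K=\eta+L^2\le\frac32L^2$. In particular, $H>0$. We also have $\omega\le\ell\gamma$ and $\omega^2<4\ell\eta$.

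Let $a>0$. From (A.11),

$$\Theta\ge\ell\varepsilon(a+\varepsilon)+\ell(1-a)(t-2a)\ge(1-a)\big(\omega\varepsilon+\ell(t-2a)\big).$$

Completing the square in $t-a$ gives

$$t\Theta\ge-\frac{\omega^2\varepsilon^2}{4\ell}+a(1-a)(\omega\varepsilon-\ell a).$$

Consequently,

$$\Pi>a\big[\ell a^2+\big(\omega(1-a)+\gamma^2\big)\varepsilon-L^2-\eta\big].$$

The bracket increases with $\varepsilon$. Replacing $\varepsilon$ by its lower bound $x=\gamma-a$ turns it into

$$(\ell+\omega)x^2-\gamma(1-\gamma^3)x+\eta.$$

This is positive for every real $x$, since

$$4\eta(\ell+\omega)-\gamma^2(1-\gamma^3)^2=\gamma^3(1-\gamma)\Big(1-\frac\gamma2-\frac{\gamma^2}2+\gamma^4\Big)>0.$$

Thus $(\mathrm C_L)$ holds.

Now suppose $\gamma>4/5$ and $L^2<\gamma/(1+\gamma)$. Since $\gamma/(1+\gamma)>4/9$, monotonicity in $L$ allows us to assume $L\ge2/3$. Take $\eta=\ell\gamma-L^2\in(0,1)$. As $2L^2\ge\ell$,

$$\Pi_0\ge\eta\varepsilon^2+\ell a(a+\varepsilon-\gamma)>0\quad\text{on }\Sigma.$$

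Lemma A.2 applies.

For optimality, take $R=(\sqrt\gamma,0)$, $\alpha=\beta=1$ and $B=I$. Both hypotheses hold for every $\lambda$. For large $r$, we have $\delta=\gamma r^2-1$, so $L_*^2\to\gamma/(1+\gamma)$. By Theorem 2.2(2), DeepSPIM can cycle at any level $L<1$ with $L^2>\gamma/(1+\gamma)$, once $\lambda$ is large enough. $\square$
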